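\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vv}[1]{\overrightarrow{#1}}
\newcommand{\ql}[3]{\langle\vv{#1\,#2},\vv{#1\,#3}\rangle}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\Tan}{Tan}

\title{A sum theorem for jointly firmly nonexpansive families of mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

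\begin{document}

\maketitle

\begin{abstract}
Jointly firmly nonexpansive families of mappings play on a Hadamard space the role that maximally monotone operators play on a Hilbert space. We show that they can be added. Under a qualification condition, which in Hilbert spaces and Hadamard manifolds follows from Rockafellar's interior point condition, finitely many such families have a unique sum, and the semigroup generated by the sum is given by the Lie--Trotter product formula. No compactness, smoothness or gradient structure is assumed. An example shows that the interior point condition alone does not suffice in general Hadamard spaces. We also prove that every everywhere defined, locally bounded dissipative vector field determines a family which may be added to any other one.
\end{abstract}

\section{Introduction}

Leu\c stean, Nicolae and Sipo\c s \cite{LNS} isolated, under the name of {\it joint firm nonexpansiveness}, the property of resolvents on which the proximal point algorithm relies in CAT(0) spaces. Sipo\c s \cite{Sip} then found that it amounts to nonexpansiveness together with the resolvent identity. On a Hilbert space, these families are therefore exactly the resolvents of maximally monotone operators. On a Hadamard space, they are a substitute for such operators which needs neither a dual space nor a tangent bundle.

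Monotone problems usually come as sums, of which only the individual terms have accessible resolvents. In Hilbert spaces, two classical results deal with this. Rockafellar's sum theorem \cite{Roc70} says that the sum of two maximally monotone operators $A$ and $B$ again has resolvents if $\dom A\cap\inter\dom B\neq\emptyset$. The product formulas of Br\'ezis and Pazy \cite{BP70,BP72} recover the flow of $A+B$ by alternating between $A$ and $B$. In Hadamard spaces, the product formula is known for convex functions, by a theorem of Stojkovi\'c \cite{Sto} which extends one of Kato and Masuda \cite{KM}; see \cite{Bac14a} for a shorter proof and \cite{Pis} for a probabilistic version. In that case the sum is given in advance, and its resolvents exist because they solve minimization problems. Beyond that case, we know of no theorem which produces, on a general Hadamard space, the resolvents of a sum from those of its terms. There are two obstacles. Tangent cones are not linear spaces, so it is not clear what the sum should be. Also, Minty's theorem \cite{Min}, which produces resolvents from maximality, fails for the dual space notions of monotonicity and has been established for monotone vector fields only in special cases \cite{LLM,Cha}.

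{\it We prove here a sum theorem and a product formula for jointly firmly nonexpansive families on an arbitrary Hadamard space.}

Section~\ref{sec:prelim} collects the background. In Section~\ref{sec:test} we attach to a family its {\it test pairs}. These consist of a point and a scalar function, so those based at the same point can be added, and this tells us what a sum is. The main result, Theorem~\ref{main} of Section~\ref{sec:sum}, says that families $(T^1_\gamma),\dots,(T^k_\gamma)$ which satisfy a qualification condition have exactly one sum, and that the semigroup $(S_t)$ generated by it satisfies
$$S_tx=\lim_{n\to\infty}\left(T^k_{t/n}\cdots T^1_{t/n}\right)^nx$$
on the intersection of their closed domains. Any of the resolvents here may be replaced by the corresponding semigroup. The proof uses no bound on the velocities of the individual steps, which is what the classical proof rests on. Instead, we show that test pairs of different families can be moved to a common base point (Proposition~\ref{move}), and deduce that the approximate resolvents have asymptotic radius zero.

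In Section~\ref{sec:qual} we examine the qualification condition. It holds, for example, if the closed domains meet and at each common point at most one family has locally unbounded speed. It follows from Rockafellar's condition in Hilbert spaces and in Hadamard manifolds, where we obtain his theorem for the pointwise sum of monotone vector fields. On the other hand, Rockafellar's condition does not imply the product formula in all Hadamard spaces. Finally, in Section~\ref{sec:fields} we prove a theorem of Minty type, which shows that every everywhere defined, locally bounded dissipative vector field is an admissible summand. As a by-product, we remove the convex half-space condition from a recent theorem of Chaipunya \cite[Theorem 4.10]{Cha}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $(X,d)$ is a Hadamard space, that is, a complete geodesic space in which
\begin{equation}\label{cn}
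d^2(z,(1-t)x+ty)\leq(1-t)d^2(z,x)+td^2(z,y)-t(1-t)d^2(x,y).
\end{equation}
Here $(1-t)x+ty$ is the point with parameter $t\in[0,1]$ on the unique geodesic from $x$ to $y$. We refer to \cite{BH,Bac14b} for the following facts. The metric is convex:
$$d((1-t)x+ty,(1-t)x'+ty')\leq(1-t)d(x,x')+td(y,y').$$
The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $d^2(y,P_Ky)+d^2(P_Ky,p)\leq d^2(y,p)$ for $p\in K$.

The quasi-linearization of Berg and Nikolaev \cite{BN},
$$\langle\vv{xy},\vv{uv}\rangle:=\tfrac12\left(d^2(x,v)+d^2(y,u)-d^2(x,u)-d^2(y,v)\right),$$
satisfies $|\langle\vv{xy},\vv{uv}\rangle|\leq d(x,y)d(u,v)$. Hence the function
$$z\mapsto\ql uxz=\tfrac12\left(d^2(u,x)+d^2(u,z)-d^2(x,z)\right)$$
is $d(u,x)$-Lipschitz. Expanding and using \eqref{cn}, one gets
\begin{align}
\ql uxm&\geq t\ql uxz&&\text{if }m=(1-t)u+tz,\label{q1}\\
(1-t)\ql umy+t\ql umz&\geq0&&\text{if }m=(1-t)y+tz.\label{q2}
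\end{align}

A family $(T_\gamma)_{\gamma>0}$ of self-mappings of $X$ is {\it jointly firmly nonexpansive} if
\begin{equation}\label{jfn}
d(T_\lambda x,T_\mu y)\leq d((1-\alpha)x+\alpha T_\lambda x,(1-\beta)y+\beta T_\mu y)
\end{equation}
whenever $x,y\in X$, $\lambda,\mu>0$, $\alpha,\beta\in[0,1]$ and $(1-\alpha)\lambda=(1-\beta)\mu$. This property is preserved by pointwise limits and by multiplying the parameter by a constant. By \cite[Proposition 3.9]{LNS}, it implies that
\begin{equation}\label{p2}
\frac1\lambda\ql uxv+\frac1\mu\ql vyu\leq0\qquad\text{for }u=T_\lambda x,\ v=T_\mu y.
\end{equation}

\begin{theorem}[{\cite[Theorem 3.3]{Sip}}]\label{resid}
A family $(T_\gamma)_{\gamma>0}$ is jointly firmly nonexpansive if and only if its members are nonexpansive and $T_{(1-t)\gamma}((1-t)x+tT_\gamma x)=T_\gamma x$ for all $x\in X$, $\gamma>0$ and $t\in[0,1)$.
\end{theorem}

Two examples are given in \cite{LNS}. The first is formed by the proximal mappings of a proper convex lower semicontinuous function. The second is formed by the resolvents $R_{Q,\gamma}$ of a nonexpansive mapping $Q:X\to X$, where $R_{Q,\gamma}x$ is the unique solution of $y=\frac1{1+\gamma}x+\frac\gamma{1+\gamma}Qy$.

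We shall treat barycentres and asymptotic centres together. For a nonempty closed convex set $K$, let $\M(K)$ be the set of those $\Phi:X\to[0,\infty)$ which belong, for some bounded $E\subseteq K$, to the closed convex hull of $\{d^2(y,\cdot)\mid y\in E\}$ in the topology of pointwise convergence. This set is convex, and it contains the limit of $d^2(y_j,\cdot)$ along any ultrafilter if $(y_j)$ is bounded in $K$. Each $\Phi\in\M(K)$ is continuous, satisfies \eqref{cn} in place of $d^2(z,\cdot)$, and satisfies $\Phi\circ P_K\leq\Phi$. It therefore has a unique minimizer $c(\Phi)$, its {\it centre}, which lies in $K$, and
\begin{equation}\label{var}
\Phi(z)\geq\Phi(c(\Phi))+d^2(c(\Phi),z)\qquad\text{for all }z\in X.
\end{equation}
The centre of a finite convex combination $\sum\alpha_id^2(y_i,\cdot)$ is the {\it barycentre} of the $y_i$ with weights $\alpha_i$. The barycentre of $x$ and $y$ with weights $1-t$ and $t$ is $(1-t)x+ty$.

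Tangent cones are needed only in Sections~\ref{sec:qual} and~\ref{sec:fields}; for what follows, see \cite{BH}, \cite[Section 3]{CK} and \cite[Section 2]{Pis}. The tangent cone $\Tan_uX$ carries the product $\langle\xi,\eta\rangle=|\xi||\eta|\cos\angle(\xi,\eta)$, which is $|\xi|$-Lipschitz in $\eta$. The mapping $\log_u:X\to\Tan_uX$ is nonexpansive, and the multiples of its values are dense. If $z_t=(1-t)u+tz$, then $\log_uz_t=t\log_uz$ and
\begin{equation}\label{fv}
\langle\log_ux,\log_uz\rangle=\lim_{t\to0}\frac1t\ql ux{z_t}\geq\ql uxz.
\end{equation}
A {\it monotone vector field} $A$ assigns to each $z$ a set $Az\subseteq\Tan_zX$, in such a way that $\langle\xi,\log_zw\rangle+\langle\eta,\log_wz\rangle\leq0$ for $\xi\in Az$ and $\eta\in Aw$. It satisfies the {\it surjectivity condition} if for all $x$ and $\gamma>0$ there is a $u$ with $\gamma^{-1}\log_ux\in Au$. In that case $A$ is maximally monotone, $u$ is unique, and the resolvents $x\mapsto u$ have the two properties in Theorem~\ref{resid} \cite[Sections 3 and 4]{CKK}.

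\section{Test pairs and the generated semigroup}\label{sec:test}

In this section, $(T_\gamma)$ is a jointly firmly nonexpansive family. Its {\it speed} at $x$ is
$$L(x):=\sup_{\gamma>0}\frac{d(x,T_\gamma x)}\gamma\in[0,\infty].$$
Its {\it domain} is $D:=\{x\mid L(x)<\infty\}$ and its {\it closed domain} is $C:=\overline D$. We call the family {\it locally bounded at $b$} if $L$ is bounded on a neighbourhood of $b$ in $X$. For the resolvents of a maximally monotone operator $A$ on a Hilbert space, $D=\dom A$ and $L(x)$ is the least norm of an element of $Ax$ \cite{Bre}.

\begin{lemma}\label{dom}
The quotient $d(x,T_\gamma x)/\gamma$ is nonincreasing in $\gamma$, and $T_\gamma(X)\subseteq D$. The set $C$ is convex and equal to $\{x\mid\lim_{\gamma\to0}T_\gamma x=x\}$.
\end{lemma}

\begin{proof}
Let $\mu\leq\lambda$, $u:=T_\lambda x$ and $y:=\frac\mu\lambda x+(1-\frac\mu\lambda)u$, so that $T_\mu y=u$. Then
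$$d(x,u)\leq d(x,T_\mu x)+d(x,y)=d(x,T_\mu x)+\left(1-\frac\mu\lambda\right)d(x,u),$$
which is the first claim. Also $d(T_\mu u,u)\leq d(u,y)=\frac\mu\lambda d(x,u)$, so $u\in D$. This gives one inclusion in the description of $C$, and the other follows from nonexpansiveness. If $x,y\in C$ and $m=(1-t)x+ty$, then $\limsup_{\gamma\to0}d(T_\gamma m,x)\leq d(m,x)$, and likewise for $y$. Now \eqref{cn} with $z:=T_\gamma m$ gives $T_\gamma m\to m$.
\end{proof}

\begin{definition}
A {\em test pair} for $(T_\gamma)$ consists of a point $p\in C$ and a lower semicontinuous function $g:X\to(-\infty,\infty]$ such that
$$\frac1\lambda\ql vyp+g(v)\leq0\qquad\text{whenever }y\in X,\ \lambda>0\text{ and }v=T_\lambda y.$$
\end{definition}

For the proximal mappings of $f$ and $p\in\dom f$, the pair $(p,f-f(p))$ is a test pair. For a maximally monotone operator $A$ on a Hilbert space and $p\in C$, the pair $(p,\langle\xi,\cdot-p\rangle-\eps)$ is a test pair exactly when $\xi$ belongs to the $\eps$-enlargement \cite{BIS} of $A$ at $p$.

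\begin{lemma}\label{basic}
\begin{enumerate}[(a)]
\item If $b\in X$ and $p=T_\gamma b$, then $p$ and $q\mapsto\frac1\gamma\ql pbq$ form a test pair.
\item If $p\in D$, then $(p,-L(p)d(p,\cdot))$ is a test pair.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is \eqref{p2}. For $p_s:=T_sp$ and $v=T_\lambda y$, it gives $\frac1\lambda\ql vy{p_s}\leq L(p)d(p_s,v)$. Letting $s\to0$ proves (b).
\end{proof}

The next proposition moves the base point of the pair in (a). Its point is that the error does not depend on $d(y,T_\lambda y)/\lambda$, over which we shall have no control.

\begin{proposition}\label{move}
Assume that $L\leq M$ on the closed ball of centre $b$ and radius $2\rho>0$. Let $\gamma>0$, $p':=T_\gamma b$, and let $p\in X$ satisfy $d(p,b)\leq\rho$. Then $p$ forms a test pair with the function
$$q\mapsto\frac1\gamma\ql{p'}bq-2Md(p,p')\left(2+\frac{d(p,q)}\rho\right).$$
\end{proposition}

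\begin{proof}
Clearly $p\in D$. Let $v=T_\lambda y$, and put
$$e:=d(p,p'),\qquad t:=\left(2+\frac{d(p,v)}\rho\right)^{-1},\qquad m:=(1-t)p+tv.$$
Then $d(m,b)\leq2\rho$, so $L(m)\leq M$. For $s>0$, put $m_s:=T_sm$ and
$$\xi(q):=\frac1\lambda\ql vyq,\qquad\eta(q):=\frac1\gamma\ql{p'}bq,\qquad\zeta(q):=\frac1s\ql{m_s}mq.$$
The functions $\eta$ and $\zeta$ are $M$-Lipschitz. By \eqref{p2}, $\xi(m_s)\leq-\zeta(v)$ and $\eta(m_s)\leq-\zeta(p')$. By \eqref{q2}, $-t\zeta(v)\leq(1-t)\zeta(p)$. Hence
$$t\xi(m_s)+(1-t)\eta(m_s)\leq(1-t)(\zeta(p)-\zeta(p'))\leq(1-t)Me.$$
Letting $s\to0$, we get $t\xi(m)+(1-t)\eta(m)\leq(1-t)Me$.

By \eqref{q1}, $\xi(m)\geq(1-t)\xi(p)$. The point $m':=(1-t)p'+tv$ is within $e$ of $m$, so \eqref{q1} also gives $\eta(m)\geq\eta(m')-Me\geq t\eta(v)-Me$. Substituting and dividing by $t(1-t)$, we obtain $\xi(p)+\eta(v)\leq2Me/t$, which is the claim.
\end{proof}

The family generates a semigroup by the method of Crandall and Liggett \cite{CL}; see \cite{Sto,CKK,Law} for versions in metric spaces. We include the short argument, based on an estimate of Kobayashi \cite{Kob} which will be used again later. Inequality \eqref{ben} is the analogue of the one defining B\'enilan's integral solutions \cite{Ben}.

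\begin{lemma}\label{rec}
Let $\lambda,\mu>0$ and $\ell\geq0$. Assume that the numbers $a_{n,m}$ satisfy $a_{n,0}\leq\ell n\lambda$, $a_{0,m}\leq\ell m\mu$ and, for $n,m\geq1$, $(\lambda+\mu)a_{n,m}\leq\mu a_{n-1,m}+\lambda a_{n,m-1}$. Then
$$a_{n,m}\leq\ell\sqrt{(n\lambda-m\mu)^2+n\lambda^2+m\mu^2}.$$
\end{lemma}

\begin{proof}
The radicand $r_{n,m}$ satisfies $(\lambda+\mu)r_{n,m}=\mu r_{n-1,m}+\lambda r_{n,m-1}$. The claim follows by induction on $n+m$ from the concavity of the square root.
\end{proof}

\begin{proposition}\label{gen}
For $x\in C$ and $t\geq0$, the iterates $(T_\gamma)^nx$ converge to a point $S_tx\in C$ as $\gamma\to0$ and $n\gamma\to t$. The $S_t$ form a semigroup of nonexpansive self-mappings of $C$ with continuous orbits, and $d(S_tx,S_sx)\leq L(x)|t-s|$ for $x\in D$. If $(p,g)$ is a test pair with $g$ Lipschitz, then
\begin{equation}\label{ben}
d^2(S_tx,p)+2\int_0^tg(S_rx)\,dr\leq d^2(x,p).
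\end{equation}
\end{proposition}

\begin{proof}
Take $\alpha=1-\beta=\lambda/(\lambda+\mu)$ in \eqref{jfn}. By the convexity of the metric,
$$(\lambda+\mu)d(T_\lambda x,T_\mu y)\leq\mu d(x,T_\mu y)+\lambda d(T_\lambda x,y).$$
So for $x\in D$, Lemma~\ref{rec} applies to $a_{n,m}:=d((T_\lambda)^nx,(T_\mu)^mx)$ with $\ell:=L(x)$. This gives the convergence and the Lipschitz estimate on $D$. Nonexpansiveness extends the convergence and the continuity of orbits to $C$, and yields the semigroup law. Finally, the points $x_j:=(T_{t/n})^jx$ satisfy $d^2(x_j,p)+\frac{2t}ng(x_j)\leq d^2(x_{j-1},p)$, and $\max_{j\leq n}d(x_j,S_{jt/n}x)\to0$. Summing over $j$ and letting $n\to\infty$ gives \eqref{ben}.
\end{proof}

By a {\it scheme} for $(T_\gamma)$ we mean either of the two families $Q_h:=T_h$ and $Q_h:=S_hP_C$, where $h>0$. In both cases $Q_h:X\to C$ is nonexpansive, and $d(z,Q_hz)\leq hL(z)$ for $z\in D$. For $z\in C$, put
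$$\omega(z,h):=\inf_{z'\in D}\left(2d(z,z')+hL(z')\right).$$
This tends to $0$ with $h$, and it bounds both $d(z,T_hz)$ and $d(z,S_rz)$ for $r\leq h$.

\begin{lemma}\label{step}
Let $(Q_h)$ be a scheme, $(p,g)$ a test pair with $g$ Lipschitz, $y\in X$ and $h>0$. Then there is a $q\in C$ such that
\begin{gather}
d^2(Q_hy,p)+d^2(y,P_Cy)+2hg(q)\leq d^2(y,p),\label{s1}\\
d(Q_hy,z)-\omega(z,h)\leq d(q,z)\leq d(y,z)+\omega(z,h)\qquad\text{for all }z\in C.\label{s2}
\end{gather}
If $Q_h=T_h$, this holds for every test pair.
\end{lemma}

\begin{proof}
If $Q_h=T_h$, take $q:=T_hy$. Then \eqref{s1} follows from the definition of a test pair, as $d(y,q)\geq d(y,P_Cy)$. If $Q_h=S_hP_C$, apply \eqref{ben} to $P_Cy$. By the mean value theorem, the integral over $[0,h]$ equals $hg(q)$ for some $q=S_rP_Cy$ with $r\in[0,h]$, and the inequality for $P_C$ gives \eqref{s1}. In both cases \eqref{s2} follows from nonexpansiveness; in the second one, note that $Q_hy=S_{h-r}q$.
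\end{proof}

\section{The sum theorem}\label{sec:sum}

Let now $(T^1_\gamma),\dots,(T^k_\gamma)$ be jointly firmly nonexpansive families, with speeds $L_i$, domains $D_i$, closed domains $C_i$ and semigroups $(S^i_t)$. From now on, $C:=\bigcap_iC_i$. A {\it test system} is a tuple $(p,g_1,\dots,g_k)$ such that each $(p,g_i)$ is a test pair for $(T^i_\gamma)$. We call it Lipschitz if all the $g_i$ are.

\begin{definition}
A {\em sum} of the families is a jointly firmly nonexpansive family for which $(p,g_1+\dots+g_k)$ is a test pair whenever $(p,g_1,\dots,g_k)$ is a test system.
\end{definition}

The closest linear notion is the extended sum of Revalski and Th\'era \cite{RT}, obtained by adding enlargements.

For a closed convex set $K$ and $x_0\in K$, define the {\it star} of $K$ at $x_0$ by
$$\st(K,x_0):=\left\{c\left((1-\delta)\Phi+\delta d^2(x_0,\cdot)\right)\ \middle|\ \Phi\in\M(K),\ 0<\delta\leq1\right\}\subseteq K.$$
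It contains the points $(1-\delta)z+\delta x_0$ with $z\in K$ and $0<\delta\leq1$. In a Hilbert space it consists of these points only, since there each $\Phi\in\M(K)$ differs by a constant from $\|\cdot-c(\Phi)\|^2$.

\begin{definition}
The families are {\em qualified} (at $x_0$) if there is an $x_0\in\bigcap_iD_i$ such that, at each point of $\bigcap_i\st(C_i,x_0)$, at most one of them fails to be locally bounded.
\end{definition}

The exceptional family may depend on the point.

\begin{lemma}\label{common}
Let $b\in C$ be a point at which at most one of the families fails to be locally bounded, and let $\eps>0$. Then there are $\gamma>0$ and $p\in\bigcap_iD_i$ such that $p$ and all the points $p_i:=T^i_\gamma b$ are within $\eps$ of $b$, and such that $p$ forms a test system with the Lipschitz functions
\begin{equation}\label{gi}
g_i(q):=\frac{d^2(p_i,b)+d^2(q,p_i)-d^2(q,b)}{2\gamma}-\eps(1+d(q,b)).
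\end{equation}
\end{lemma}

\begin{proof}
After renumbering, we may assume that $L_i\leq M$ on the closed ball of centre $b$ and radius $2\rho$ for all $i\geq2$. Take $p:=p_1$. Each $p_i$ tends to $b$ as $\gamma\to0$. So for small $\gamma$, all the $p_i$ are within $\min(\eps,\rho)$ of $b$, we have $p\in\bigcap_iD_i$, and
$$2Md(p,p_i)\left(2+\frac{d(p,q)}\rho\right)\leq2Md(p,p_i)\left(3+\frac{d(q,b)}\rho\right)\leq\eps(1+d(q,b))$$
for all $q$. Apply Lemma~\ref{basic}(a) for $i=1$ and Proposition~\ref{move} for $i\geq2$.
\end{proof}

The following lemma will give both the existence and the uniqueness of the sum. The idea of proving strong convergence by testing at the minimizer of a limit of squared distances goes back to Reich \cite{Rei}.

\begin{lemma}\label{collapse}
Assume that the families are qualified at $x_0$. Let $x\in X$, $\lambda>0$, $\Phi_i\in\M(C_i)$ for $1\leq i\leq k$, and $\Phi:=\Phi_k$. Assume that for every $\delta\in(0,1)$:
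\begin{enumerate}[(i)]
\item the functions $\Psi_i:=(1-\delta)\Phi_i+\delta d^2(x_0,\cdot)$ have the same centre $b$;
\item whenever $\eps>0$ and $\gamma$, $p$, $p_i$ are as in Lemma~\ref{common} for $b$ and $\eps$,
\begin{equation}\label{key}
\sum_{i=1}^k\frac{d^2(p_i,b)+\Phi_i(p_i)-\Phi_i(b)}{2\gamma}+\frac{\Phi(x)+\Phi(p)-d^2(x,p)}{2\lambda}\leq k\eps\left(1+\sqrt{\Phi(b)}\right).
\end{equation}
\end{enumerate}
Then $\Phi(c(\Phi))=0$.
\end{lemma}

\begin{proof}
Fix $\delta$. By (i), $b\in\bigcap_i\st(C_i,x_0)$, so Lemma~\ref{common} does apply to $b$. Let $a_i$ be the $i$th term of the sum in \eqref{key}. Since $b$ minimizes $\Psi_i$,
$$(1-\delta)a_i+\frac\delta\gamma\ql{p_i}b{x_0}=\frac{d^2(p_i,b)+\Psi_i(p_i)-\Psi_i(b)}{2\gamma}\geq0.$$
By Lemma~\ref{basic}(b), $\frac1\gamma\ql{p_i}b{x_0}\leq L_i(x_0)d(x_0,p_i)$. Therefore
$$a_i\geq-\frac\delta{1-\delta}L_i(x_0)(d(x_0,b)+\eps).$$
Insert this into \eqref{key} and let $\eps\to0$. As $p\to b$, we get
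\begin{equation}\label{key2}
\Phi(x)+\Phi(b)-d^2(x,b)\leq\frac{2\lambda\delta}{1-\delta}d(x_0,b)\sum_{i=1}^kL_i(x_0).
\end{equation}
Put $c:=c(\Phi)$. From $\Psi_k(b)\leq\Psi_k(c)$ and \eqref{var} we have $(1-\delta)d^2(b,c)\leq\delta d^2(x_0,c)$. So $b\to c$ as $\delta\to0$, and \eqref{key2} yields $\Phi(x)+\Phi(c)-d^2(x,c)\leq0$. By \eqref{var}, the left-hand side is at least $2\Phi(c)$.
\end{proof}

\begin{theorem}\label{main}
Let $(T^1_\gamma),\dots,(T^k_\gamma)$ be qualified jointly firmly nonexpansive families on a Hadamard space $X$. For each $i$, let $(Q^i_h)$ be either $(T^i_h)$ or $(S^i_hP_{C_i})$, and put $Q_h:=Q^k_h\cdots Q^1_h$. Then:
\begin{enumerate}[(a)]
\item the families have exactly one sum $(U_\gamma)$; its closed domain is $C=\bigcap_iC_i$ and its speed is at most $\sum_iL_i$;
\item for all $x\in X$ and $\lambda>0$, $U_\lambda x=\lim_{h\to0}R_{Q_h,\lambda/h}\,x$;
\item if $(S_t)$ is the semigroup generated by $(U_\gamma)$, then for all $x\in C$,
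$$S_tx=\lim_{n\to\infty}\left(Q^k_{t/n}\cdots Q^1_{t/n}\right)^nx,$$
uniformly for $t$ in bounded subsets of $(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let the families be qualified at $x_0$, and write $R^h_\lambda:=R_{Q_h,\lambda/h}$. Fix $x\in X$ and $\lambda>0$. Call $u$ a {\it solution} if $u\in C$ and
\begin{equation}\label{vi}
\sum_{i=1}^kg_i(u)+\frac1\lambda\ql uxp\leq0
\end{equation}
for every Lipschitz test system $(p,g_1,\dots,g_k)$.

\medskip\noindent{\it Step 1: there is at most one solution.} Let $u$ and $u'$ be solutions, and let all the $\Phi_i$ be equal to $\Phi:=\frac12(d^2(u,\cdot)+d^2(u',\cdot))$. Averaging the inequalities \eqref{vi} for $u$ and $u'$, with the functions \eqref{gi}, gives \eqref{key}. By Lemma~\ref{collapse}, $\Phi$ vanishes at some point, so $u=u'$.

\medskip\noindent{\it Step 2: estimates for the approximate resolvents.} For any $w\in X$,
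$$d(w,R^h_\lambda w)=\frac\lambda{h+\lambda}d(w,Q_hR^h_\lambda w)\leq\frac\lambda{h+\lambda}\left(d(w,Q_hw)+d(w,R^h_\lambda w)\right),$$
and so
\begin{equation}\label{disp}
d(w,R^h_\lambda w)\leq\frac\lambda hd(w,Q_hw).
\end{equation}
For $0<h\leq1$, put $y=y^0:=R^h_\lambda x$ and $y^i:=Q^i_hy^{i-1}$, so that $y^k=Q_hy$. We have $d(x_0,Q^i_hx_0)\leq hL_i(x_0)$, and hence $d(x_0,Q_hx_0)\leq h\sum_iL_i(x_0)$. By \eqref{disp} and nonexpansiveness, all the $y^i$ are bounded independently of $h$. Since $y=\frac h{h+\lambda}x+\frac\lambda{h+\lambda}y^k$,
\begin{equation}\label{cycle}
d(y^0,y^k)=\frac h\lambda d(x,y).
\end{equation}
Also, \eqref{cn} gives for every $p$
$$(h+\lambda)d^2(y,p)\leq hd^2(x,p)+\lambda d^2(y^k,p)-hd^2(x,y),$$
that is, $d^2(y^0,p)-d^2(y^k,p)\leq-\frac{2h}\lambda\ql yxp$. Given a Lipschitz test system, let $q^i$ be the point provided by Lemma~\ref{step} for $Q^i_h$, $(p,g_i)$ and $y^{i-1}$. Adding the inequalities \eqref{s1}, we obtain
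\begin{equation}\label{avi}
\sum_{i=1}^kg_i(q^i)+\frac1\lambda\ql yxp\leq0.
\end{equation}

\medskip\noindent{\it Step 3: convergence.} Let $h$ run through a sequence tending to $0$, and let $\UU$ be a free ultrafilter on its index set. Put $\Phi_i:=\lim_\UU d^2(y^i,\cdot)$ for $0\leq i\leq k$. Then $\Phi_i\in\M(C_i)$ for $i\geq1$, and $\Phi_0=\Phi_k=:\Phi$ by \eqref{cycle}. By \eqref{s2},
\begin{equation}\label{mono}
\Phi_i\leq\Phi_{i-1}\quad\text{on }C_i.
\end{equation}
In particular, all the $\Phi_i$ agree on $C$. Now \eqref{s1}, for the test pair $(x_0,-L_i(x_0)d(x_0,\cdot))$, shows that $\lim_\UU d(y^{i-1},P_{C_i}y^{i-1})=0$. Hence $\Phi_{i-1}$ belongs to $\M(C_i)$ too.

We check the hypotheses of Lemma~\ref{collapse}. Let $\delta\in[0,1)$, and let $b_i$ be the centre of $\Psi_i:=(1-\delta)\Phi_i+\delta d^2(x_0,\cdot)$. We have just seen that $b_{i-1}\in C_i$. So \eqref{var} and \eqref{mono} give
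$$\Psi_i(b_i)+d^2(b_i,b_{i-1})\leq\Psi_i(b_{i-1})\leq\Psi_{i-1}(b_{i-1}).$$
Adding these inequalities and using $\Psi_0=\Psi_k$, we find that all the $b_i$ are equal to one point $b\in C$. This proves (i), and the case $\delta=0$ shows that $u:=c(\Phi)\in C$.

For (ii), use \eqref{avi} with the functions \eqref{gi}. Since $p_i\in C_i$ and $b\in C$, \eqref{s2} gives
$$\lim_\UU d^2(q^i,p_i)\geq\Phi_i(p_i),\qquad\lim_\UU d^2(q^i,b)\leq\Phi_{i-1}(b)=\Phi_i(b)=\Phi(b).$$
Passing to the limit along $\UU$ in \eqref{avi} therefore gives \eqref{key}.

It follows that $\Phi(u)=0$, so $y\to u$ along a subsequence. By \eqref{s2} with $z:=u$, all the $y^i$ tend to $u$ along this subsequence, and so do the points $q^i$ attached to any given Lipschitz test system. Thus \eqref{avi} shows that $u$ is a solution. In view of Step 1, $R^h_\lambda x$ converges as $h\to0$ to the unique solution, which we denote by $U_\lambda x$. This point does not depend on the choice of the schemes.

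\medskip\noindent{\it Step 4: proof of (a) and (b).} The family $(U_\gamma)$ is a pointwise limit of the jointly firmly nonexpansive families $(R^h_\gamma)$, so it is jointly firmly nonexpansive. If we choose $Q^i_h=T^i_h$ for all $i$, then \eqref{avi} holds for every test system, with $q^i=y^i$. By lower semicontinuity, $u=U_\lambda x$ satisfies \eqref{vi} for every test system.

For $p\in\bigcap_iD_i$, take $x:=p$ and $g_i:=-L_i(p)d(p,\cdot)$ in \eqref{vi}. This gives $d(p,U_\lambda p)\leq\lambda\sum_iL_i(p)$, which is the bound on the speed. The set $\bigcap_iD_i$ is dense in $C$, because Lemma~\ref{common} applies to $(1-\delta)z+\delta x_0$ for all $z\in C$ and $\delta\in(0,1]$. As $U_\gamma(X)\subseteq C$, the closed domain of $(U_\gamma)$ is $C$. Hence $(U_\gamma)$ is a sum.

If $(U'_\gamma)$ is any sum, then $U'_\lambda x$ satisfies \eqref{vi} for every test system. Taking $p:=x_0$, and $g_i$ equal to $-L_i(x_0)d(x_0,\cdot)$ on $C_i$ and to $\infty$ elsewhere, we see that $U'_\lambda x\in C$. So $U'_\lambda x$ is a solution, and it equals $U_\lambda x$.

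\medskip\noindent{\it Step 5: proof of (c).} This is the Chernoff-type argument of \cite{BP72,Sto}. Since orbits are continuous, it is enough to show that $(Q_h)^nx\to S_tx$ whenever $h\to0$ and $nh\to t\geq0$. Fix $\lambda>0$, and put $w:=U_\lambda x$ and $w_h:=R^h_\lambda x$. By (b) and \eqref{cycle}, $w_h\to w$ and
$$\ell_h:=\frac{d(w_h,Q_hw_h)}h\to\ell:=\frac{d(x,w)}\lambda.$$
For $\mu>0$, let $z_m:=(R^h_\mu)^mw_h$ and $a_{n,m}:=d((Q_h)^nw_h,z_m)$. Since $z_m=\frac h{h+\mu}z_{m-1}+\frac\mu{h+\mu}Q_hz_m$, we have
$$(h+\mu)a_{n,m}\leq\mu a_{n-1,m}+ha_{n,m-1}.$$
Moreover, $a_{n,0}\leq\ell_hnh$, and $a_{0,m}\leq\ell_hm\mu$ by \eqref{disp}. For fixed $m$ and $\mu$, (b) gives $z_m\to(U_\mu)^mw$. So by Lemma~\ref{rec},
$$\limsup_{h\to0,\ nh\to t}d((Q_h)^nw,(U_\mu)^mw)\leq\ell\sqrt{(t-m\mu)^2+m\mu^2}.$$
Letting $\mu\to0$ and $m\mu\to t$, we get $(Q_h)^nw\to S_tw$. Finally, $w\to x$ as $\lambda\to0$, because $x\in C$, and all the mappings involved are nonexpansive.
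\end{proof}

By uniqueness, the sum does not depend on the order of the terms. Addition is also associative whenever the tuples involved are qualified, since an iterated sum is a sum. If the $(T^i_\gamma)$ are qualified and are the proximal mappings of functions $f_i$, then \eqref{vi} with $g_i:=f_i-f_i(p)$ shows that $(U_\gamma)$ consists of the proximal mappings of $\sum_if_i$.

\section{The qualification condition}\label{sec:qual}

We start with two criteria which are valid in every Hadamard space. The second is a condition of Slater type.

\begin{proposition}\label{crit}
The families are qualified in each of the following cases.
\begin{enumerate}[(a)]
\item $C\neq\emptyset$, and at each point of $C$ at most one family fails to be locally bounded.
\item There are $x_0\in\bigcap_iD_i$ and, for each $i\geq2$, a convex lower semicontinuous $f_i:C_i\to(-\infty,0]$ such that $f_i(x_0)<0$ and $(T^i_\gamma)$ is locally bounded at each point where $f_i<0$.
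\end{enumerate}
\end{proposition}

\begin{proof}
In case (a), $\bigcap_iD_i\neq\emptyset$ by Lemma~\ref{common}, and any of its points will do. In case (b), let $i\geq2$ and let $b$ be the centre of $(1-\delta)\Phi+\delta d^2(x_0,\cdot)$, where $\Phi\in\M(C_i)$ and $\delta\in(0,1]$. The epigraph $E$ of $f_i$ is closed and convex in the Hadamard space $X\times\R$, and it contains $C_i\times\{0\}$. So the function
$$(z,s)\mapsto(1-\delta)\left(\Phi(z)+s^2\right)+\delta\left(d^2(x_0,z)+(s-f_i(x_0))^2\right)$$
belongs to $\M(E)$. Its centre $(b,\delta f_i(x_0))$ thus lies in $E$, which gives $f_i(b)<0$.
\end{proof}

Next, we show that in the smooth setting Rockafellar's condition suffices, and that our sum is then the pointwise one. For Hilbert spaces, the last assertion below is Rockafellar's theorem, which we quote.

\begin{theorem}\label{smooth}
Let $X$ be a Hilbert space or a finite-dimensional Hadamard manifold. Let $A_1,\dots,A_k$ be monotone vector fields satisfying the surjectivity condition, and assume that
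$$\dom A_1\cap\inter\dom A_2\cap\dots\cap\inter\dom A_k\neq\emptyset.$$
Then their families of resolvents are qualified. Moreover, $A_1+\dots+A_k$ satisfies the surjectivity condition, and its resolvents form the sum of these families.
\end{theorem}

\begin{proof}
Let $x_0$ be a point of the intersection. The range of each resolvent of $A_i$ is $\dom A_i$. So by Lemma~\ref{dom}, $x_0\in D_i$ and $C_i=\overline{\dom A_i}$.

Let $X$ be a Hilbert space. For $i\geq2$ we have $\st(C_i,x_0)\subseteq\inter C_i$. By \cite{Roc69}, $\inter C_i=\inter\dom A_i$ and $A_i$ is locally bounded there. So the families are qualified. Apply \eqref{vi} to $g_i:=\langle\xi_i,\cdot-p\rangle$, where $\xi_i\in A_ip$. It says that $(U_\lambda x,(x-U_\lambda x)/\lambda)$ is monotonically related to the graph of $\sum_iA_i$. As this operator is maximally monotone \cite{Roc70}, the pair belongs to its graph.

Let now $X$ be a Hadamard manifold. Call $\nu\in\Tan_uX$ {\it normal} to $C_i$ at $u\in C_i$ if $\langle\nu,\log_uw\rangle\leq0$ for all $w\in C_i$. We use three observations.
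\begin{enumerate}[(1)]
\item If $\nu\neq0$ is normal, the inequality is strict for $w\in\inter C_i$, because $\log_u$ is a homeomorphism. In particular, $u\notin\inter C_i$.
\item There is a nonzero normal at each boundary point $u$. Indeed, take $y_j\to u$ outside $C_i$, and a cluster point of the unit vectors pointing from $P_{C_i}y_j$ to $y_j$.
\item If $v_j\to u$, $\xi_j\in A_iv_j$, $s_j\to\infty$ and $\xi_j/s_j\to\nu$, then $\nu$ is normal to $C_i$ at $u$. This follows by dividing the monotonicity inequality by $s_j$.
\end{enumerate}
By (1) and (3), $A_i$ is locally bounded on $\inter C_i$. For $z\in C_i$, the quotient $d(z,T^i_\gamma z)/\gamma$ is the norm of an element of $A_i(T^i_\gamma z)$, and $T^i_\gamma z\to z$ as $\gamma\to0$. So $L_i$ is also locally bounded on $\inter C_i$, by Lemma~\ref{dom}.

Each $\Phi\in\M(C_i)$ has the form $\int d^2(w,\cdot)\,d\sigma(w)$, with $\sigma$ a compactly supported probability measure on $C_i$. So a point $b\in\st(C_i,x_0)$ satisfies an equation
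$$(1-\delta)\int\log_bw\,d\sigma(w)+\delta\log_bx_0=0$$
with $\delta>0$. For $i\geq2$, (1) and (2) then force $b\in\inter C_i$. Hence the families are qualified.

Take $Q^i_h:=T^i_h$ in the proof of Theorem~\ref{main}. Then $y^i\to u:=U_\lambda x$, and $\xi^i:=h^{-1}\log_{y^i}y^{i-1}\in A_iy^i$. By \eqref{fv} and Step 2, for all $p\in X$,
\begin{equation}\label{vec}
\sum_{i=1}^k\langle\xi^i,\log_{y^i}p\rangle\geq\frac{d^2(y^k,p)-d^2(y^0,p)}{2h}\geq\frac1\lambda\ql yxp.
\end{equation}
Suppose that $s:=\max_i|\xi^i|\to\infty$ along some sequence $h\to0$. Along a subsequence, $\xi^i/s\to\nu_i$, where $\nu_i$ is normal to $C_i$ at $u$ and not all the $\nu_i$ vanish. By \eqref{vec}, $\sum_i\nu_i=0$. The nonpositive numbers $\langle\nu_i,\log_ux_0\rangle$ are thus all zero. By (1), $\nu_i=0$ for $i\geq2$, and then $\nu_1=0$, a contradiction.

So along some sequence $h\to0$ we have $\xi^i\to\bar\xi^i$, and $\bar\xi^i\in A_iu$ by maximality. By \eqref{vec}, $\langle\sum_i\bar\xi^i,\log_up\rangle\geq\frac1\lambda\ql uxp$ for all $p$. Letting $p\to u$ along geodesics and using \eqref{fv}, we conclude that $\sum_i\bar\xi^i=\lambda^{-1}\log_ux$.
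\end{proof}

When geodesics branch, an interior point gives no information on what happens beyond the branch point. The following example is built on a pair of unitary groups of the kind studied by Chernoff \cite{Che}.

\begin{proposition}\label{counter}
There are a Hadamard space $X$ and two jointly firmly nonexpansive families with closed domain $X$, whose speeds both vanish on the same nonempty open set, such that $(S^2_{1/n}S^1_{1/n})^nx$ has no convergent subsequence for some $x\in X$.
\end{proposition}

\begin{proof}
Regard $H:=L^2(\R;\mathbb C)$ as a real Hilbert space. Let $W(s):=1/s$ for $s>0$ and $W(s):=0$ otherwise. Consider the unitary groups $S^1_tx:=e^{\mathrm itW}x$ and $S^2_tx:=x(\cdot-t)$. They are generated by skew-adjoint, hence maximally monotone, operators, whose resolvents fix $0$. Let $X$ be obtained by gluing a ray to $H$ at $0$, and extend the resolvents by the identity on the ray. By Theorem~\ref{resid}, the extended families are jointly firmly nonexpansive. Their closed domain is $X$, and their speeds vanish on the open ray.

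Let $x$ be the indicator function of $(-1,0)$. Then $x_n:=(S^2_{1/n}S^1_{1/n})^nx$ vanishes outside $(0,1)$, and for almost all $s\in(0,1)$,
$$x_n(s)=\exp\left(\mathrm i\sum_{1\leq j<ns}\frac1{ns-j}\right)=e^{\mathrm i\psi(ns)}e^{-\mathrm i\psi(\{ns\})},$$
where $\psi$ is the digamma function and $\{\cdot\}$ is the fractional part. We have $\psi(ns)-\ln n\to\ln s$. The second factor converges weakly in $L^2(0,1)$ to the constant $\kappa:=\int_0^1e^{-\mathrm i\psi(\theta)}\,d\theta$, and $|\kappa|<1$ since $\psi$ is continuous and strictly increasing on $(0,1)$. So all weak cluster points of $(x_n)$ have norm $|\kappa|<1$, while $\|x_n\|=1$.
\end{proof}

\section{The addition of vector fields}\label{sec:fields}

By Proposition~\ref{crit}(a), a family which is locally bounded everywhere may be added to any other one. We now construct such families from first-order data, with no surjectivity assumption. (For a recent study of dissipative evolutions in general metric spaces, see \cite{CHS}.)

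\begin{definition}
A {\em monotone form} is a function $F:X\times X\to\R$ such that:
\begin{enumerate}[(F1)]
\item $F(z,p)+F(p,z)\leq0$ for all $z$, $p$;
\item each $F(z,\cdot)$ is Lipschitz, with least constant $|F|(z)$, and $F(z,(1-t)z+tp)=tF(z,p)$ for $t\in[0,1]$;
\item $\sum_i\alpha_iF(z,p_i)\geq0$ whenever $z$ is the barycentre of finitely many $p_i$ with weights $\alpha_i$.
\end{enumerate}
\end{definition}

We do not assume that $F(z,\cdot)$ is convex, as this would exclude the main example. Call a field of vectors $Vz\in\Tan_zX$, $z\in X$, {\it dissipative} if $\langle Vz,\log_zp\rangle+\langle Vp,\log_pz\rangle\geq0$ for all $z$, $p$. At a barycentre $z$ as in (F3), we have
\begin{equation}\label{bar}
\sum_i\alpha_i\langle\xi,\log_zp_i\rangle\leq0\qquad\text{for all }\xi\in\Tan_zX,
\end{equation}
by \eqref{var}, \eqref{fv} and density. So $F(z,p):=-\langle Vz,\log_zp\rangle$ is a monotone form, with $|F|(z)\leq|Vz|$.

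In the proof below, compactness is replaced by a Banach--Saks property of barycentres \cite{Jos,Yok}. We derive the version that we need by the follow-the-leader estimate of online optimization \cite{HAK}.

\begin{theorem}\label{minty}
Let $F$ be a monotone form. Assume that $|F|$ is locally bounded or that $X$ is locally compact. Then there is exactly one jointly firmly nonexpansive family for which $(z,F(z,\cdot))$ is a test pair for every $z\in X$. Its speed is at most $|F|$.
\end{theorem}

\begin{proof}
If $m=(1-t)c+tu$ with $0<t<1$, then (F3), (F1) and (F2) give
$$(1-t)F(m,c)\geq-tF(m,u)\geq tF(u,m)=t(1-t)F(u,c),$$
and so
\begin{equation}\label{f4}
F((1-t)c+tu,c)\geq tF(u,c).
\end{equation}
Fix $x\in X$ and $\lambda>0$. We look for a point $u$ such that
\begin{equation}\label{mvi}
F(z,u)+\frac1\lambda\ql uxz\leq0\qquad\text{for all }z\in X.
\end{equation}
Let $E_z:=\{u\mid F(u,z)\geq\frac1\lambda\ql uxz\}$ and $K_z:=\overline{E_z}$. By (F1) and continuity, the inequality in \eqref{mvi} holds for all $u\in K_z$. In particular, $d(u,x)\leq\lambda|F|(x)$ on $K_x$. It is enough to show that $\bigcap_zK_z\neq\emptyset$.

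If $u$ is the barycentre of $z_1,\dots,z_n$ with weights $\alpha_i$, then $\sum_i\alpha_i\ql ux{z_i}\leq0$ by \eqref{var}. So by (F3), $u\in E_{z_i}$ for some $i$ with $\alpha_i>0$. The barycentre depends continuously on the weights, again by \eqref{var}. The Knaster--Kuratowski--Mazurkiewicz lemma, applied on the simplex of weights, shows that the sets $K_z$ have the finite intersection property. If $X$ is locally compact, then $K_x$ is compact, and the $K_z$ have a common point.

Assume now that $|F|$ is locally bounded. Let $\UU$ be an ultrafilter on $X$ containing all the $K_z$, and put $\Phi:=\lim_{u,\UU}d^2(u,\cdot)$, $c:=c(\Phi)$ and $r:=\sqrt{\Phi(c)}$. If $r=0$, then $\UU$ converges to $c$, and $c\in\bigcap_zK_z$. Suppose that $r>0$. By \eqref{var}, $\lim_\UU\ql uxc\geq r^2$. So for any $w\in X$ and $\theta>0$, the conditions
$$d(u,c)<2r,\qquad\ql uxc>r^2/2,\qquad d^2(u,w)>d^2(u,c)-\theta$$
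define an open set which belongs to $\UU$. This set meets $K_c$, and hence $E_c$.

Put $b_0:=c$. Inductively, choose $u_{n+1}\in E_c$ satisfying these conditions for $w:=b_n$ and $\theta:=r^2/(n+1)$, and let $b_{n+1}$ be the barycentre of $u_1,\dots,u_{n+1}$ with equal weights. Then $F(u_n,c)\geq a:=r^2/(2\lambda)$ and $d(u_{n+1},b_n)\leq4r$. Put
$$G_n(z):=\sum_{i=1}^n\left(d^2(u_i,z)-d^2(u_i,c)\right),$$
so that $G_n(z)\geq G_n(b_n)+nd^2(z,b_n)$. With $s:=d(b_n,b_{n+1})$,
\begin{align*}
G_{n+1}(b_{n+1})&\geq G_n(b_n)+ns^2+(d(u_{n+1},b_n)-s)^2-d^2(u_{n+1},c)\\
&\geq G_n(b_n)+(n+1)s^2-8rs-\frac{r^2}{n+1}\geq G_n(b_n)-\frac{17r^2}{n+1}.
\end{align*}
Since $G_n(c)=0$, we get $nd^2(c,b_n)\leq17r^2(1+\ln n)$. So $e_n:=d(c,b_n)\to0$.

Choose $t\in(0,1)$ and $M$ such that $|F|\leq M$ on the closed ball of centre $c$ and radius $2rt$. This ball contains the points $m_i:=(1-t)c+tu_i$, and it contains $b_n$ for large $n$. For such $n$ and all $i\leq n$, (F2), (F1) and \eqref{f4} give
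$$tF(b_n,u_i)\leq F(b_n,m_i)+Me_n\leq-F(m_i,b_n)+Me_n\leq-F(m_i,c)+2Me_n\leq-ta+2Me_n.$$
For large $n$ the right-hand side is negative, contradicting (F3). So \eqref{mvi} has a solution $u$.

Let $v$ solve \eqref{mvi} with $y$ in place of $x$, and let $m$ be the midpoint of $u$ and $v$. By \eqref{q1}, \eqref{mvi} and (F3),
$$d^2(u,v)-\langle\vv{xy},\vv{uv}\rangle=\ql uxv+\ql vyu\leq-2\lambda(F(m,u)+F(m,v))\leq0.$$
Hence $d(u,v)\leq d(x,y)$. So the solution is unique, and $T_\lambda x:=u$ defines a nonexpansive mapping. Apply \eqref{mvi} to $(1-t)u+tz$, use \eqref{f4}, divide by $t$ and let $t\to0$. By \eqref{fv}, we find that \eqref{mvi} is equivalent to
\begin{equation}\label{mvi2}
F(z,u)+\langle\lambda^{-1}\log_ux,\log_uz\rangle\leq0\qquad\text{for all }z\in X.
\end{equation}
This condition does not change if $(x,\lambda)$ is replaced by $((1-t)x+tu,(1-t)\lambda)$. So the resolvent identity holds, and $(T_\gamma)$ is jointly firmly nonexpansive by Theorem~\ref{resid}. Taking $z:=x$ in \eqref{mvi} gives the bound on the speed. The closed domain is therefore $X$, and \eqref{mvi} says precisely that all the $(z,F(z,\cdot))$ are test pairs.
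\end{proof}

\begin{corollary}
Every locally bounded dissipative vector field on a Hadamard space determines a jointly firmly nonexpansive family which is locally bounded everywhere. Theorem~\ref{main} applies to any finite number of such families together with one arbitrary jointly firmly nonexpansive family.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{minty} with Proposition~\ref{crit}(a).
\end{proof}

A {\it Hilbert--Hadamard space} is a Hadamard space whose tangent cones embed isometrically into Hilbert spaces. The following result is proved in \cite[Theorem 4.10]{Cha} for locally compact such spaces in which, in addition, the preimages of open half-spaces under the mappings $\log_z$ are convex.

\begin{corollary}
Let $A$ be a maximally monotone vector field on a Hilbert--Hadamard space $X$, with $\dom A=X$. If $X$ is locally compact, or if $A$ has a locally bounded selection, then $A$ satisfies the surjectivity condition.
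\end{corollary}

\begin{proof}
Choose $\xi_z\in Az$, locally bounded in the second case, and put $F(z,p):=\langle\xi_z,\log_zp\rangle$. At a barycentre $z$, \eqref{bar} shows that $\|\sum_i\alpha_i\log_zp_i\|^2\leq0$ in the ambient Hilbert space. So (F3) holds, and $F$ is a monotone form. Let $u$ solve \eqref{mvi2}, let $\eta\in Az$, and let $m$ be the midpoint of $z$ and $u$. Then
$$\tfrac12\langle\eta,\log_zu\rangle\leq-F(m,z)\leq F(m,u)\leq-\tfrac12\langle\lambda^{-1}\log_ux,\log_uz\rangle.$$
By maximality, $\lambda^{-1}\log_ux\in Au$.
\end{proof}

\mbox{}

Since a sum is again jointly firmly nonexpansive, the convergence theorems of \cite{LNS,Sip} apply to it. For instance, if $C$ is bounded, then by \cite[Theorem 5.3]{Sip} the sum has common fixed points, and $U_\gamma x$ converges as $\gamma\to\infty$ to the one nearest to $x$. Theorem~\ref{main} does not contain Stojkovi\'c's theorem, which needs no qualification condition; Proposition~\ref{counter} shows that some condition is unavoidable once there is no gradient structure. We do not know whether local boundedness can be dropped from Theorem~\ref{minty} in spaces which are not locally compact. Also, the proof of Theorem~\ref{main} gives no rate, and it would be interesting to analyse it by the methods of proof mining.

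\end{document}
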